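\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wd}{\mathsf{W}}
\newcommand{\Th}{\mathsf{T}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\DISJ}{\mathrm{DISJ}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Depth Separation for Max and Min:\\
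ReLU Networks and Threshold Circuits, Layer for Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the effect of depth on ReLU networks for targets that become linear once the order of their inputs is known. Such targets include the maximum, the median, all max--min circuits, and the weight of an optimal spanning tree. Fix $k\geq3$ and such a target with integer slopes. We show that the width a depth-$k$ network needs to approximate it arbitrarily well in $L_2$, under the uniform distribution on the cube, is polynomially equivalent to the size of the smallest linear combination of depth-$(k-2)$ threshold circuits computing its restriction to Boolean inputs. Weights are unrestricted in both models, and no layer is lost in either direction.

Combined with a recent rigidity theorem, this gives an unconditional exponential separation for the $1$-Lipschitz function $\max_{i\leq n}\min\{x_i,y_i\}$. Depth $4$ and width $\Ocal(n^2)$ attain every accuracy, while depth $3$ needs width $2^{\Omega(n)}$ to do so. A depth-$3$ network computing this function exactly needs $2^{\Omega(n)}$ neurons in its second hidden layer, however wide its first layer is. To our knowledge, these are the first superpolynomial width lower bounds at depth $3$, with unrestricted weights, for an explicit function with polynomially many linear pieces. Our approximation lower bounds concern high accuracy, and separation at inverse-polynomial accuracy remains open.
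\end{abstract}

\section{Introduction}

A depth separation exhibits a function that is cheap for a deep neural network and expensive for every shallower one. The first exponential separations compared depth $3$ with depth $2$ \cite{ES,Daniely}, or a growing depth with a much smaller one \cite{Telgarsky}. Safran \cite{Hierarchy} recently separated every pair of adjacent fixed depths. His targets are built so that their nonlinearities sit at exponentially many places in general position. The hyperplanes of a narrow first layer miss most of these places, and wherever they miss, the layer can be removed.

This argument does not reach the functions that have driven much of the study of ReLU depth, namely the maximum and functions assembled from maxima and minima. All their nonlinearities lie on the $\binom d2$ hyperplanes $x_i=x_j$, so a first layer of quadratic width misses none of them. Accordingly, the published lower bounds for the maximum at depth $3$ and above are at most quadratic \cite{SRV,MaxHierarchy}. It is therefore natural to ask whether one layer can save exponentially many neurons for targets of this kind, and what determines the depth they need.

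We study the whole class of continuous functions that are linear on each cone $x_{\pi(1)}\geq\dots\geq x_{\pi(d)}$. Such a function is determined by its restriction $F$ to $\{0,1\}^d$, and is called the \emph{Lov\'asz extension} $\widehat F$ of $F$ \cite{Lovasz}. We measure the least width at which networks of a given depth approximate the target to every accuracy under the uniform distribution. This is the regime in which Safran, Reichman and Valiant \cite{SRV} showed that depth $3$ and width $\Ocal(d^2)$ suffice for the maximum. Our first result determines this width up to a polynomial, for all integer-valued $F$ and all fixed depths.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every fixed $k\geq3$, the width that depth-$k$ ReLU networks need to approximate $\widehat F$ to every accuracy is polynomially equivalent to the number of gates needed to write $F$ as a linear combination of threshold circuits of depth $k-2$.
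\end{theorem}

Thus, within this class, an additional ReLU layer helps if and only if the corresponding threshold layer does. The main point is the passage from networks to circuits. Evaluating a depth-$3$ network on Boolean inputs leaves two nonlinear layers, a model against which no strong lower bounds are known. We show instead that the \emph{gradient} of the network, read at inputs whose coordinates have very different magnitudes, is described by a single nonlinear layer. This brings depth $3$ within reach of the rigidity theorem of Cao, Qi and Wang \cite{CQW}.

\begin{theorem}[Informal version of Theorem~\ref{thm:approx}]
The function
\[
  \MM_n(\bx,\by)\coloneqq\max_{i\leq n}\min\{x_i,y_i\}
\]
is approximated to every accuracy by depth-$4$ networks of width $\Ocal(n^2)$. Depth-$3$ networks need width $2^{\Omega(n)}$ for this, even with unrestricted weights.
\end{theorem}

For max--min circuits of constant depth and polynomial size, there is no further exponential separation of this kind. All of them are approximated to every accuracy at depth $4$ and quasipolynomial width (Corollary~\ref{cor:four}).

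The method also applies to exact computation. Brunck et al.\ \cite{TwoLayers} proved that every continuous piecewise-linear function is computed exactly at depth $3$, using networks of exponential width. We show that this cost is unavoidable already for $\MM_n$, which has only $2n$ linear pieces and a network of linear size and logarithmic depth.

\begin{theorem}[Informal version of Theorem~\ref{thm:exact}]
A depth-$3$ network computing $\MM_n$, or the weight of an optimal spanning tree on $n$ vertices, has $2^{\Omega(n)}$ neurons in its second hidden layer. This holds whatever the width of its first hidden layer.
\end{theorem}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} presents the equivalence with threshold circuits, Section~\ref{sec:sep} presents the separations, and Section~\ref{sec:concl} lists open problems. Complete proofs are in the appendices.

\begin{remark}[What is not proved]
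\label{rem:limits}
Our distribution is uniform and $\MM_n$ is bounded and $1$-Lipschitz on the cube, but the error that we rule out at width $w$ is only $2^{-\poly(n,w)}$. This is exponentially small at polynomial width and doubly exponentially small at exponential width. We therefore do not solve the problem, raised in \cite{VS,Hierarchy}, of separating depth $4$ from depth $3$ at constant or inverse-polynomial error under a regular distribution. The hierarchy of \cite{Hierarchy} is also unconditional at every depth, whereas our unconditional bounds are for depth $3$. Theorem~\ref{thm:main} shows that, in our setting, extending them to larger depths is equivalent to proving new circuit lower bounds.
\end{remark}

\subsection{Related work}

\paragraph{Approximating the maximum.}
Besides the depth-$3$ construction mentioned above, \cite{SRV} proves a matching quadratic lower bound for exponentially bounded weights. The passage from circuits to networks in Theorem~\ref{thm:main} extends their construction, which compares all pairs of inputs in the first layer and selects the winner in the second.

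\paragraph{Exact computation.}
The maximum of three numbers has no depth-$2$ representation \cite{MB}, while depth $3$ is universal \cite{TwoLayers}. Zimmermann \cite{Zimmermann} computes the maximum of $n$ numbers at depth $3$ with width $2^{\Ocal(n\log n)}$. Safran proved superlinear lower bounds for the maximum at all constant depths \cite{MaxHierarchy}, and an exponential lower bound on the \emph{first} layer of depth-$3$ networks for a target with exponentially many linear pieces \cite{Hierarchy}. Grillo, Hertrich and Loho \cite{GHL} used the correspondence between $F$ and $\widehat F$ to study networks in which every neuron is itself linear on each ordering cone. We make no assumption on the neurons. Spanning trees have exact networks of polynomial size and depth \cite{HS}.

\paragraph{Relations to circuit complexity.}
Vardi and Shamir \cite{VS} showed that separating ReLU depth $k'$ from depth $k\geq4$, at inverse-polynomial accuracy under a regular distribution, separates threshold depth $3k'+1$ from threshold depth $k-2$. In our accuracy regime, the correspondence holds in both directions, for each target separately, and with matching depths.

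Williams \cite{Williams18} studied the problem of proving that an explicit function is not a short linear combination of threshold functions, and later connected it with decompositions of the disjointness matrix \cite{Williams24}. Exponential bounds appeared only recently; see Tomar \cite{Tomar} and the concurrent work discussed there. Like the rigidity theorem of \cite{CQW}, Tomar's bounds build on a tensor method due to OpenAI. We derive the bound that we need, Lemma~\ref{lem:disj}, from \cite{CQW} and a factorization through disjointness matrices used by Alman \cite{Alman}. We claim no novelty for that lemma. Our contribution is the reduction from ReLU networks.

\section{Preliminaries and Notation}
\label{sec:prelim}

\paragraph{Conventions.}
We write $[d]=\{1,\dots,d\}$ and $\relu t=\max\{0,t\}$, and $\ind{\cdot}$ denotes an indicator. Logarithms are to base $2$. For $F:\{0,1\}^d\to\Z$, the function $\partial_lF(\bs)$ is the value of $F$ with $s_l$ set to $1$ minus its value with $s_l$ set to $0$.

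\paragraph{Neural networks.}
A depth-$k$ network is a composition of $k$ affine maps, with the ReLU applied coordinatewise between consecutive maps and with a scalar output. It has $k-1$ hidden layers, of widths $n_1,\dots,n_{k-1}\geq1$, and its width is the largest of these. All weights and biases are arbitrary reals. The \emph{preactivations of layer $i$} are the outputs of the $i$th affine map, viewed as functions of the network's input. The output is the only preactivation of layer $k$.

\paragraph{Approximation.}
Let $\err(N,f)$ be the mean of $(N(\bx)-f(\bx))^2$ for $\bx$ uniform on $[-1,1]^d$. Let $\Wd_k(f)$ be the least $w$ such that, for every $\varepsilon>0$, some depth-$k$ network $N$ of width at most $w$ has $\err(N,f)\leq\varepsilon$.

\paragraph{Lov\'asz extensions.}
Let $F:\{0,1\}^d\to\Z$ with $F(\boldsymbol 0)=0$. Then $\widehat F$ is the unique continuous function on $\R^d$ that agrees with $F$ on $\{0,1\}^d$ and is linear on each ordering cone. If the coordinates of $\bx$ are distinct, then
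\begin{equation}
\label{eq:lovasz}
  \widehat F(\bx)=\sum_{l=1}^d x_l\cdot
  \partial_lF\bigl(\ind{x_1>x_l},\dots,\ind{x_d>x_l}\bigr).
\end{equation}
A circuit of max and min gates equals one fixed coordinate on each ordering cone, so it is the Lov\'asz extension of the corresponding OR--AND circuit. Let $\ST_n$ be the weight of a maximum spanning tree of the complete graph on $n$ vertices, as a function of the edge weights. By the greedy algorithm, $\ST_n$ is the Lov\'asz extension of the rank function of the graph. The minimum spanning tree has weight $-\ST_n(-\bx)$, so our results apply to it as well.

\paragraph{Threshold circuits.}
The \emph{nodes} of a threshold circuit are $\{0,1\}$-valued functions on $\{0,1\}^d$. The constant $1$ and the inputs $s_1,\dots,s_d$ are the nodes of depth $0$. Every other node is a \emph{gate} $\ind{L\geq0}$, where $L$ is a real linear combination of earlier nodes. Its depth is one more than the largest depth among those nodes. The \emph{span} of a circuit is the real linear span of its nodes. We define $\Th_r(F)$ to be the least number of gates in a circuit of depth at most $r$ whose span contains $F$.

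We use two simple facts. For $r\geq1$, every node of depth at most $r$, including those of depth $0$, can be written as $\ind{L\geq0}$ with $L$ a combination of nodes of depth at most $r-1$. Also, if $\phi,\psi$ are $\{0,1\}$-valued and $K>\max|L|$, then
\begin{equation}
\label{eq:absorb}
  \phi\,\psi\,\ind{L\geq0}=\ind{L-K(2-\phi-\psi)\geq0}.
\end{equation}

\section{\texorpdfstring{ReLU Depth $k$ and Threshold Depth $k-2$}{ReLU Depth k and Threshold Depth k-2}}
\label{sec:main}

We now state the equivalence between the two models.

\begin{theorem}
\label{thm:main}
Let $k\geq3$, and let $F:\{0,1\}^d\to\Z$ satisfy $F(\boldsymbol 0)=0$.
\begin{enumerate}
\item $\Wd_k(\widehat F)\leq5d\,\bigl(\Th_{k-2}(F)+d+1\bigr)$.
\item For $w\geq1$, let
\begin{equation}
\label{eq:Q}
  Q\coloneqq\bigl(5(d+1)^2w\bigr)^{2^{k-2}}.
\end{equation}
If a depth-$k$ network $N$ of width at most $w$ has $\err(N,\widehat F)\leq2^{-Q^{3k}}$, then $\Th_{k-2}(F)\leq Q$.
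\end{enumerate}
In particular, for fixed $k$ and any family of such functions, $\Wd_k(\widehat F)$ is polynomial in $d$ if and only if $\Th_{k-2}(F)$ is.
\end{theorem}

For the maximum, the median and every other order statistic, $F$ is a single threshold gate. This explains why depth $3$ and quadratic width suffice for them. One more layer suffices for a much larger class.

\begin{corollary}
\label{cor:four}
If a family of functions $f:\R^d\to\R$ is computed by max--min circuits of constant depth, polynomial size and unbounded fan-in, then $\Wd_4(f)\leq2^{(\log d)^{\Ocal(1)}}$.
\end{corollary}

\subsection{Construction and proof technique}

The first item follows Equation~\eqref{eq:lovasz}. The first hidden layer compares all pairs of inputs, and the next layers evaluate copies of the circuit. The last hidden layer evaluates the top gates and multiplies by $x_l$ at the same time.

For the second item, we confine $|x_l|$ to an interval $I_l$ and leave the sign of $x_l$ free. This gives $2^d$ boxes, indexed by $\bs\in\{0,1\}^d$. We shrink the intervals once per layer until the network is affine on every box. No sign is ever fixed. The proof has three steps.

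\paragraph{Step 1: The first layer costs no gates.}
When the intervals are suitably spread out, one term of each affine function $v_0+\sum_lv_lx_l$ in the first layer outweighs all the others. The neuron's activation then depends on at most one bit $s_l$. Hence the coefficients of each second-layer preactivation are \emph{affine} functions of $\bs$, however wide the first layer is.

\paragraph{Step 2: Each later layer costs one layer of gates.}
A later preactivation has the form $\sum_lv_l(\bs)x_l$ on box $\bs$, and its largest term now varies with $\bs$. Finding the largest of several numbers would normally take two layers of gates. However, a combination of $m$ Boolean functions takes values at only $m$ orders of magnitude. We can therefore shrink the intervals so that different coordinates never produce terms of comparable size. The size of a single combination of the $v_l(\bs)$ then identifies the largest term, and one layer of gates determines the activation.

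\paragraph{Step 3: Reading the slope.}
On box $\bs$, the slope of $\widehat F$ in its smallest coordinate $x_d$ is the integer $\partial_dF(\bs)$. The slope of the network lies in the span of a circuit of depth $k-2$. An integer-valued function is either in this span or at a definite distance from it, so a sufficiently accurate network puts $\partial_dF$ in the span. A telescoping sum recovers $F$ from its differences.

\section{\texorpdfstring{Exponential Separations Between Depths $4$ and $3$}{Exponential Separations Between Depths 4 and 3}}
\label{sec:sep}

At depth $3$, the circuits in Theorem~\ref{thm:main} have one layer of gates, and we obtain unconditional bounds.

\begin{theorem}
\label{thm:approx}
For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item $\Wd_4(\MM_n)\leq10n(3n+2)$.
\item Every depth-$3$ network $N$ of width $w\leq2^{n/20}$ has $\err(N,\MM_n)>2^{-(45n^2w)^{18}}$. In particular, $\Wd_3(\MM_n)>2^{n/20}$.
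\item $\Wd_3(\ST_n)>2^{n/20}$.
\end{enumerate}
\end{theorem}

For exact computation we also consider
\[
  h_n(\bx,\by,z)\coloneqq\relu{z-\sum_{i=1}^n\relu{\min\{x_i,y_i\}}}.
\]
Since $\min\{x,y\}=\relu x-\relu{-x}-\relu{x-y}$, a depth-$4$ network with hidden widths $3n+2$, $n+2$ and $1$, and with weights in $\{-1,0,1\}$, computes $h_n$ everywhere.

\begin{theorem}
\label{thm:exact}
Let $n$ be sufficiently large, and let $f:\R^d\to\R$ be one of $\MM_n$, $\ST_n$ and $h_n$. Every depth-$3$ network that agrees with $f$ on $(-1,1)^d$ has more than $2^{n/20}$ neurons in its second hidden layer. The width of its first hidden layer is arbitrary.
\end{theorem}

For $\MM_n$, the exponent is optimal up to a logarithmic factor. Expanding
\[
  \prod_i(1-s_it_i)=\prod_i\bigl((1-s_i)+(1-t_i)-(1-s_i)(1-t_i)\bigr)
\]
writes $\bigvee_i(s_i\wedge t_i)$ as a signed sum of $3^n$ disjunctions. Thus $\MM_n$ is a signed sum of $3^n$ maxima, each of which has a depth-$3$ network of width $2^{\Ocal(n\log n)}$ \cite{Zimmermann}.

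The bound for $h_n$ complements the first-layer bound of \cite[Theorem~4.1]{Hierarchy}. The sum of the two targets, on disjoint variables, has a polynomial-width network of depth $4$, and \emph{both} hidden layers of any depth-$3$ network for it are exponentially wide.

\subsection{Construction and proof technique}

For each target, the slope in one coordinate contains the disjointness function
\[
  \DISJ_n(\bs,\bt)\coloneqq\ind{s_it_i=0\text{ for all }i\in[n]}.
\]
For example, let $x_n>0$ and let $y_n$ be the coordinate of smallest magnitude. Then $\MM_n=y_n$ precisely when no other pair has two positive entries. By Steps~1 and~2 above, a depth-$3$ network expresses this slope as a linear combination of $\Ocal(d^3n_2)$ threshold functions.

As a matrix indexed by $(\bs,\bt)$, a threshold function is a low-rank matrix plus a sparse one. This property survives short sums and matrix products. The Walsh--Hadamard matrix is a product of two disjointness matrices and a diagonal matrix, so a narrow second layer would contradict its rigidity.

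\section{Conclusions and Future Work}
\label{sec:concl}

For Lov\'asz extensions at high accuracy, ReLU networks of depth $k$ have the same power as linear combinations of threshold circuits of depth $k-2$. This yields an exponential gap between depths $4$ and $3$ for a two-level max--min formula. It also identifies what a lower bound at depth $4$ would require, namely a lower bound for linear combinations of depth-$2$ threshold circuits.

Three questions remain. First, is the depth-$3$ width needed for $\MM_n$ at error $\varepsilon$ at least a power of $1/\varepsilon$ until it becomes exponential in $n$? Our proof gives only a power of $\log(1/\varepsilon)$. Second, does the maximum itself need superpolynomial width for exact computation at depth $3$? Since its approximations have quadratic width, a proof must use a property that is lost in the limit. Finally, the constant-error problem in Remark~\ref{rem:limits} is still open.

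\appendix

\section{The gradient of a network on separated scales}

We begin with two properties of combinations of Boolean functions. The first is a variant of a lemma of Goemans on geometric sequences of subset sums; see \cite{Radzik}.

\begin{lemma}[Combinations of Boolean functions]
\label{lem:span}
Let $V$ be the span of $m\geq1$ functions $\phi_1,\dots,\phi_m:\{0,1\}^d\to\{0,1\}$, and let $\Gamma=(m+1)!$.
\begin{enumerate}
\item For every $v\in V$ there is a set $\Lambda(v)$ of at most $m$ positive numbers such that every nonzero value of $|v|$ lies in $[\lambda/\Gamma,\lambda]$ for some $\lambda\in\Lambda(v)$.
\item If $G:\{0,1\}^d\to\Z$ is not in $V$, then $\max_{\bs}|G(\bs)-v(\bs)|\geq1/\Gamma$ for every $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi(\bs)=(\phi_1(\bs),\dots,\phi_m(\bs))$. Suppose one vector in $\{0,1\}^m$ lies in the span of some linearly independent vectors in $\{0,1\}^m$. By Cramer's rule, these vectors satisfy a linear relation with integer coefficients of magnitude at most $m!$, in which the coefficient of the first vector is nonzero.

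For the first item, let $\lambda_1$ be the largest nonzero value of $|v|$, and let $\lambda_{i+1}$ be its largest nonzero value below $\lambda_i/\Gamma$, for as long as such values exist. The intervals $[\lambda_i/\Gamma,\lambda_i]$ cover all nonzero values of $|v|$. Suppose this produces $m+1$ numbers, with $\lambda_i=|v(\bs_i)|$. Then there is a nontrivial integer relation $\sum_ic_i\Phi(\bs_i)=0$ with $|c_i|\leq m!$, and hence $\sum_ic_iv(\bs_i)=0$. For the least $i$ with $c_i\neq0$, we get the contradiction
\[
  \lambda_i\leq m!\sum_{j>i}\lambda_j\leq\frac{m\cdot m!}{\Gamma}\,\lambda_i<\lambda_i .
\]

For the second item, choose $\bs_1,\dots,\bs_r$, with $r\leq m$, so that the $\Phi(\bs_i)$ form a basis for the span of the image of $\Phi$. Some $v^*\in V$ agrees with $G$ at these points. Since $G\notin V$, there is a point $\bs_0$ where they differ. Take an integer relation $\sum_{i=0}^rc_i\Phi(\bs_i)=0$ with $c_0\neq0$ and $|c_i|\leq m!$. For every $v\in V$,
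\[
  \sum_{i=0}^rc_i\bigl(G(\bs_i)-v(\bs_i)\bigr)
  =\sum_{i=0}^rc_iG(\bs_i)
  =c_0\bigl(G(\bs_0)-v^*(\bs_0)\bigr).
\]
The middle expression is an integer and the last is nonzero. Hence $1\leq(m+1)\,m!\max|G-v|$.
\end{proof}

A \emph{window of log-length $\ell$} is an interval $[a,2^\ell a]$ with $a>0$. Given windows $I_1,\dots,I_d$, define the boxes
\[
  B_{\bs}\coloneqq\{\bx:(2s_l-1)x_l\in I_l\text{ for all }l\in[d]\},
  \qquad\bs\in\{0,1\}^d .
\]
To handle biases, we set $x_0=s_0=1$ and $I_0=\{1\}$.

\begin{lemma}[Separating scales]
\label{lem:shrink}
Let $\Lambda$ be a set of at most $p$ positive numbers, where $p\geq1$. Let $R>1$ and $\ell\geq\log R$. Any $d$ windows of log-length at least $5dp^2\ell$ contain respective windows $I_1,\dots,I_d$ of log-length $\ell$ such that
\begin{equation}
\label{eq:separated}
  \frac{\lambda\xi}{\lambda'\xi'}\notin\Bigl(\frac1R,R\Bigr)
  \qquad\text{for all }\lambda,\lambda'\in\Lambda,\
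  \xi\in I_i,\ \xi'\in I_l,\text{ and distinct }i,l\in\{0,\dots,d\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the windows in order. Once $I_0,\dots,I_{l-1}$ are chosen, each of the at most $dp^2$ triples $(i,\lambda,\lambda')$ with $i<l$ forbids an open interval of values of $\log\xi'$, of length at most $3\ell$. The $l$th given window contains $5dp^2$ consecutive windows of log-length $\ell$. Each forbidden interval meets at most four of them, so one of them can serve as $I_l$.
\end{proof}

\begin{proposition}[From a network to a circuit]
\label{prop:gradient}
Let $N$ be a network of depth $k\geq3$ on $\R^d$, with hidden widths $n_1,\dots,n_{k-1}\leq w$. Let $Q$ be as in Equation~\eqref{eq:Q}, and set
\[
  m_1=1,\qquad m_2=d+1,\qquad
  m_{i+1}=5(d+1)\,n_i\,m_i^2\quad(2\leq i\leq k-1).
\]
There are windows $I_1,\dots,I_d\subset(0,1)$ and a threshold circuit of depth at most $k-2$ with at most $m_k$ nodes such that:
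\begin{enumerate}
\item $\min I_l>\max I_{l+1}$ for all $l<d$, and every $I_l$ has length at least $2^{-2dQ^{3k-1}}$;
\item for some $v_0,\dots,v_d$ in the span of the circuit,
\[
  N(\bx)=\sum_{l=0}^dv_l(\bs)\,x_l
  \qquad\text{for all }\bs\in\{0,1\}^d\text{ and }\bx\in B_{\bs}.
\]
\end{enumerate}
\end{proposition}

Note that $m_k$ does not depend on $n_1$. In particular, $m_3=5(d+1)^3n_2$.

\begin{proof}
With $q=5(d+1)w$, we have $qm_{i+1}\leq(qm_i)^2$ for $i\geq2$. Therefore
\begin{equation}
\label{eq:mbound}
  5(d+1)\,w\,m_i\leq Q\qquad(1\leq i\leq k).
\end{equation}
Let $\ell_i=Q^{3(k-i)+2}$, and begin with the windows $I_l=[2^{-2l\ell_1},2^{-(2l-1)\ell_1}]$. We only ever pass to subwindows, and we end with log-length $\ell_k\geq1$. This gives the first item.

We prove the following by induction on $i=1,\dots,k$. There are windows of log-length $\ell_i$ and a family $\mathcal C_i$ of at most $m_i$ Boolean functions such that each preactivation $g$ of layer $i$ satisfies
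\[
  g(\bx)=\sum_{l=0}^dv^g_l(\bs)\,x_l\quad\text{on }B_{\bs},
  \qquad\text{with all }v^g_l\in\operatorname{span}\mathcal C_i .
\]
Here $\mathcal C_1=\{1\}$, and for $i\geq2$ the family $\mathcal C_i$ is the set of nodes of a circuit of depth at most $i-2$. The case $i=1$ is immediate, and the case $i=k$ is the second item. Assume the claim for some $i<k$, and write $m=m_i$, $\Gamma=(m+1)!$ and $R=4d\Gamma$.

\emph{Shrinking the windows.}
Let $\Lambda$ be the union of the sets $\Lambda(v_l^g)$ from Lemma~\ref{lem:span}, over all $l$ and all preactivations $g$ of layer $i$. It has at most $p=(d+1)wm$ elements. By Equation~\eqref{eq:mbound}, we have $5dp^2\leq Q^3=\ell_i/\ell_{i+1}$ and $\log R\leq Q^2\leq\ell_{i+1}$. Lemma~\ref{lem:shrink} therefore gives subwindows of log-length $\ell_{i+1}$ satisfying Equation~\eqref{eq:separated}. From now on, $I_l$ and $B_{\bs}$ refer to these subwindows. Fix a point $\rho_l\in I_l$ for each $l=0,\dots,d$.

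\emph{One term dominates on each box.}
Fix $g$ and write $v_l=v_l^g$. Consider $\bs$ for which the $v_l(\bs)$ are not all zero, and let $j=j(\bs)$ maximize $|v_j(\bs)|\rho_j$. Let $l\neq j$ with $v_l(\bs)\neq0$. Choose $\lambda\in\Lambda(v_j)$ and $\lambda'\in\Lambda(v_l)$ with
\[
  |v_j(\bs)|\in[\lambda/\Gamma,\lambda],
  \qquad
  |v_l(\bs)|\in[\lambda'/\Gamma,\lambda'].
\]
The ratio $\lambda\xi/(\lambda'\xi')$ avoids $(1/R,R)$ on the connected set $I_j\times I_l$, and it is at least $1/\Gamma>1/R$ at $(\rho_j,\rho_l)$. It is thus at least $R$ on the whole set. Consequently,
\begin{equation}
\label{eq:dominate}
  |v_j(\bs)|\,\xi\geq4d\,|v_l(\bs)|\,\xi'
  \qquad\text{for all }l\neq j,\ \xi\in I_j,\ \xi'\in I_l .
\end{equation}
So $g$ has the sign of $(2s_j-1)v_j(\bs)$ throughout $B_{\bs}$. Let $A_g(\bs)=1$ if this sign is positive. Let $A_g(\bs)=0$ if it is negative or if all $v_l(\bs)$ vanish. In every case,
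\begin{equation}
\label{eq:activation}
  \relu{g(\bx)}=\sum_{l=0}^dA_g(\bs)\,v_l(\bs)\,x_l
  \qquad\text{on }B_{\bs}.
\end{equation}
The preactivations of layer $i+1$ are affine combinations of the functions in Equation~\eqref{eq:activation}. It therefore suffices to find a circuit $\mathcal C_{i+1}$ whose span contains $A_g\phi$ for all $g$ and all $\phi\in\mathcal C_i$.

\emph{The first layer.}
If $i=1$, the $v_l$ are constants, so $j$ does not depend on $\bs$. Thus $A_g$ is one of $0$, $1$, $s_j$ and $1-s_j$. We take $\mathcal C_2=\{1,s_1,\dots,s_d\}$.

\emph{Later layers.}
Let $i\geq2$, and define
\[
  L(\bs)\coloneqq\sum_{l=0}^d\rho_lv_l(\bs),
  \qquad
  U_l\coloneqq\bigcup_{\lambda\in\Lambda(v_l)}
  \Bigl[\frac{\lambda\rho_l}{2\Gamma},\,2\lambda\rho_l\Bigr).
\]
The function $L$ lies in the span of $\mathcal C_i$. The sets $U_0,\dots,U_d\subset(0,\infty)$ are pairwise disjoint, by Equation~\eqref{eq:separated} and $R\geq4\Gamma$. If all $v_l(\bs)$ vanish, then $L(\bs)=0$. Otherwise, Equation~\eqref{eq:dominate} shows that $L(\bs)/(\rho_jv_j(\bs))\in[\frac34,\frac54]$. In that case $L(\bs)$ has the sign of $v_j(\bs)$, and $|L(\bs)|\in U_j$. Hence, for all $\bs$,
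\[
  A_g(\bs)=\sum_{l=0}^d
  \Bigl(s_l\,\ind{L(\bs)\in U_l}+(1-s_l)\,\ind{-L(\bs)\in U_l}\Bigr).
\]
After merging overlapping intervals, each $U_l$ is a disjoint union of at most $m$ intervals $[a,b)$, and $\ind{t\in[a,b)}=\ind{t\geq a}-\ind{t\geq b}$. Thus $A_g$ is a linear combination of at most $4(d+1)m$ functions $\psi\,\ind{L'\geq0}$, where $\psi$ is some $s_l$ or $1-s_l$, and $L'$ is in the span of $\mathcal C_i$.

By Equation~\eqref{eq:absorb}, the product of such a function with a node $\phi\in\mathcal C_i$ is a single gate that reads only nodes of $\mathcal C_i$. Add all these gates to $\mathcal C_i$. The resulting circuit $\mathcal C_{i+1}$ has depth at most $i-1$, and it has at most $m+4(d+1)n_im^2\leq m_{i+1}$ nodes.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Reading the slope]
\label{lem:slope}
Let $N$, $Q$ and $m_k$ be as in Proposition~\ref{prop:gradient}, and let $F:\{0,1\}^d\to\Z$ with $F(\boldsymbol 0)=0$. If $\err(N,\widehat F)\leq2^{-Q^{3k}}$, then each $\partial_lF$ lies in the span of a threshold circuit of depth at most $k-2$ with at most $m_k$ nodes.
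\end{lemma}

\begin{proof}
After renaming the coordinates, we may take $l=d$. Apply Proposition~\ref{prop:gradient}. On $B_{\bs}$, the coordinates are distinct and their order is fixed. For $i<d$, we have $x_i>x_d$ if and only if $s_i=1$. By Equation~\eqref{eq:lovasz}, $\widehat F$ is linear on $B_{\bs}$ and its coefficient of $x_d$ is $\partial_dF(\bs)$.

Suppose that $\partial_dF$ is not in the span of the circuit. By Lemma~\ref{lem:span} and Equation~\eqref{eq:mbound}, some $\bs$ satisfies
\[
  |v_d(\bs)-\partial_dF(\bs)|\geq\frac1{(m_k+1)!}\geq\delta\coloneqq2^{-Q^2}.
\]
Write $\ell=Q^{3k-1}$ and $\eta=2^{-2d\ell}$. The box $B_{\bs}$ has probability at least $(\eta/2)^d$. On this box, $N-\widehat F$ is affine, with slope of magnitude at least $\delta$ along a side of length at least $\eta$. Its variance on the box is therefore at least $\delta^2\eta^2/12$. Hence
\[
  \log\frac1{\err(N,\widehat F)}
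  \leq2d(d+2)\ell+d+2Q^2+4
  \leq\bigl(2d(d+2)+1\bigr)\ell
  <Q^{3k},
\]
where we used $Q\geq25(d+1)^4$. This contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the second item. Changing the coordinates from $0$ to their values one at a time gives
\[
  F(\bs)=\sum_{l=1}^ds_l\cdot\partial_lF(s_1,\dots,s_{l-1},0,\dots,0).
\]
For each $l$, take the circuit from Lemma~\ref{lem:slope} and substitute $0$ for its inputs $s_l,\dots,s_d$. For each of its nodes $\phi$, add a gate computing $s_l\phi$. Since $\phi=\ind{L\geq0}$ for a combination $L$ of nodes of depth at most $k-3$, Equation~\eqref{eq:absorb} provides such a gate of depth at most $k-2$. The union of these $d$ circuits has $F$ in its span. It has at most $2dm_k\leq Q$ gates, by Equation~\eqref{eq:mbound}.

For the first item, let $r=k-2$. Take a circuit of depth at most $r$ with $t=\Th_r(F)$ gates, and write $F=\sum_\phi c_\phi\phi$ as a combination of its nodes. Write each node of depth $i$ as $\phi=\ind{L_\phi\geq0}$, where $L_\phi$ is a combination of nodes of depth at most $\max\{i-1,0\}$. Rescale $L_\phi$ so that each of its values on $\{0,1\}^d$ is either nonnegative or at most $-2$. Then, for $x\in[-1,1]$,
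\begin{equation}
\label{eq:gates}
  \phi=\relu{L_\phi+1}-\relu{L_\phi},
  \qquad
  x\phi=\relu{L_\phi+x+1}-\relu{L_\phi+1}.
\end{equation}
For $l\in[d]$ and $b\in\{0,1\}$, let $\bs^{l,b}(\bx)$ have $l$th coordinate $b$, and $i$th coordinate $\ind{x_i>x_l}$ for $i\neq l$. Equation~\eqref{eq:lovasz} becomes
\begin{equation}
\label{eq:output}
  \widehat F(\bx)=\sum_{l=1}^d\sum_\phi c_\phi
  \Bigl(x_l\,\phi\bigl(\bs^{l,1}(\bx)\bigr)-x_l\,\phi\bigl(\bs^{l,0}(\bx)\bigr)\Bigr).
\end{equation}

Fix $\tau>0$. We build a network $N_\tau$ with $r+1$ hidden layers. Each of the first $r$ layers carries the numbers $x_l+1\geq0$, using $d$ neurons. The first layer also computes
\[
  \relu{\frac{x_i-x_l}\tau}-\relu{\frac{x_i-x_l}\tau-1}\in[0,1]
  \qquad(i\neq l),
\]
which we use in place of $\ind{x_i>x_l}$. For $1\leq i\leq r-1$, layer $i+1$ evaluates all nodes of depth at most $i$ on the $2d$ inputs $\bs^{l,b}$, using the first identity in Equation~\eqref{eq:gates}. Layer $r+1$ computes all products $x_l\phi(\bs^{l,b})$, using the second identity. The output is the sum in Equation~\eqref{eq:output}. This network has depth $k$ and width at most $4d(t+d+1)+d\leq5d(t+d+1)$.

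The network equals $\widehat F$ at every point of $[-1,1]^d$ whose coordinates are pairwise at least $\tau$ apart. The probability of the remaining points tends to $0$ with $\tau$. Moreover, the output is a continuous function, independent of $\tau$, of $\bx$ and of the $[0,1]$-valued comparisons. So $N_\tau$ is bounded on the cube uniformly in $\tau$, and $\err(N_\tau,\widehat F)\to0$ as $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
We have $f=\widehat F$, where $F$ has OR--AND circuits of constant depth and polynomial size. By the theorem of Beigel and Tarui \cite{BT}, every such function, and indeed every function in $\mathsf{ACC}^0$, has the form $\varphi(A_1+\dots+A_S)$. Here the $A_j$ are conjunctions of literals, $\varphi$ is a function on $\{0,\dots,S\}$, and $S\leq2^{(\log d)^{\Ocal(1)}}$. Each $A_j$ is a gate of depth $1$. The function $\varphi(u)$ is a linear combination of $1$ and the indicators $\ind{u\geq j}$ for $j\in[S]$. Hence $\Th_2(F)\leq2S$, and Theorem~\ref{thm:main} applies.
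\end{proof}

\section{Proofs of Theorems~\ref{thm:approx} and~\ref{thm:exact}}

The only external result used in our lower bounds is the following rigidity theorem, which we state over the reals.

\begin{theorem}[{Cao, Qi and Wang \cite[Theorem~1.2]{CQW}}]
\label{thm:rigidity}
Let $n\geq1$, $K=2^n$ and $0\leq\alpha,\beta\leq1$. Let $H$ be the $K\times K$ matrix with entries $(-1)^{\langle\bs,\bt\rangle}$, where $\bs,\bt\in\{0,1\}^n$. If changing at most $K^{1+\beta}$ entries of $H$ leaves a real matrix of rank at most $K^\alpha$, then
\[
  \beta\geq\sqrt{1-\alpha^2}-\sqrt{8\sqrt2/n}.
\]
\end{theorem}

A \emph{threshold function} is $\ind{L\geq0}$ for an affine function $L$ of the inputs. Every node of a circuit of depth at most $1$ is a threshold function, and remains one when some inputs are fixed.

\begin{lemma}[Disjointness]
\label{lem:disj}
For all sufficiently large $n$, the function $\DISJ_n$ is not a real linear combination of $m\leq2^{0.055n}$ threshold functions.
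\end{lemma}

\begin{proof}
Suppose that it is. Let $K=2^n$ and $b=\lceil2K^{0.155}\rceil$. View functions of $(\bs,\bt)$ as $K\times K$ matrices.

A threshold function has the form $\ind{p(\bs)\geq q(\bt)}$. After sorting its columns by $q$, each row is the indicator of a prefix. Shorten each prefix to the nearest multiple of $b$. The resulting matrix has at most $K/b$ distinct nonzero rows, and fewer than $b$ entries have changed in each row. Summing over the $m$ terms, we write the matrix $P$ of $\DISJ_n$ as $P=A+E$, where
\[
  \rank A\leq\frac{mK}b\leq\frac{K^{0.9}}2
\]
and $E$ has at most $mb\leq3K^{0.21}$ nonzero entries in each row.

Identify binary vectors with subsets of $[n]$, and let $D$ be the diagonal matrix with entries $D_{U,U}=(-2)^{|U|}$. Then
\[
  (PDP)_{S,T}=\sum_{U\subseteq[n]\setminus(S\cup T)}(-2)^{|U|}
  =(-1)^{|([n]\setminus S)\cap([n]\setminus T)|}.
\]
So $PDP$ is $H$ with its rows and columns permuted. On the other hand,
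\[
  PDP=(ADP+EDA)+EDE .
\]
The first summand has rank at most $K^{0.9}$. The second has at most $9K^{0.42}$ nonzero entries in each row, which is at most $K^{0.43}$ for large $n$. Theorem~\ref{thm:rigidity} now gives $0.43\geq\sqrt{0.19}-\sqrt{8\sqrt2/n}$. This fails for large $n$, since $\sqrt{0.19}>0.435$.
\end{proof}

Both remaining proofs use the same count. If $d\leq n^2$, $n_2\leq2^{n/20}$ and $n$ is large, then
\begin{equation}
\label{eq:count}
  m_3=5(d+1)^3n_2\leq2^{0.055(n-2)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We have $\MM_n=\widehat F$ for $F(\bs,\bt)=\bigvee_i(s_i\wedge t_i)$, with $d=2n$ and $\Th_2(F)\leq n+1$. The first item follows from Theorem~\ref{thm:main}.

For the second item, note that $k=3$ and $d=2n$ give $Q^{3k}\leq(45n^2w)^{18}$. Suppose that $\err(N,\MM_n)\leq2^{-(45n^2w)^{18}}$. By Lemma~\ref{lem:slope}, the difference of $F$ in the variable $t_n$ is a linear combination of at most $m_3$ threshold functions. Fixing $s_n=1$ turns this difference into $\DISJ_{n-1}$. By Equation~\eqref{eq:count}, this contradicts Lemma~\ref{lem:disj}.

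For the third item, write $\ST_n=\widehat F$, where $F$ is the rank function of the complete graph. Fix an edge $e=\{a,b\}$. The difference $\partial_eF$ equals $1$ precisely when the other selected edges do not connect $a$ to $b$, and equals $0$ otherwise. Fix to $0$ all edges that meet neither $a$ nor $b$. A connection then exists if and only if some third vertex is joined to both $a$ and $b$. So $\partial_eF$ restricts to $\DISJ_{n-2}$. If $\Wd_3(\ST_n)\leq2^{n/20}$, then Lemma~\ref{lem:slope} and Equation~\eqref{eq:count} again contradict Lemma~\ref{lem:disj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $N$ agrees with $f$ on $(-1,1)^d$ and has $n_2\leq2^{n/20}$. Take $w=\max\{n_1,n_2\}$. If $f$ is $\MM_n$ or $\ST_n$, then $\err(N,f)=0$, so Lemma~\ref{lem:slope} applies whatever the value of $w$. Since $m_3$ does not depend on $n_1$, the preceding proof gives a contradiction.

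If $f=h_n$, apply Proposition~\ref{prop:gradient} with $z$ as the last coordinate, and consider the boxes on which $z>0$. If no pair $(x_i,y_i)$ has two positive entries on such a box, then $h_n=z$ there. If some pair does, its minimum exceeds $z$, so $h_n=0$ there. The coefficient of $z$ on these boxes is therefore $\DISJ_n$. By the proposition, it is a linear combination of at most $m_3$ threshold functions. Equation~\eqref{eq:count} and Lemma~\ref{lem:disj} give a contradiction.
\end{proof}

\end{document}
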